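# A short proof of convergence and convergence rates for a distance-penalty neural network

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qin, Liu, Xue and Wang proposed a neural network for minimizing a convex function $f:\mathbb R^n\to\mathbb R$ over a compact convex set. This paper gives a short proof of their convergence theorem. When the penalty parameter exceeds a subgradient bound on the constraint set, the state from any initial point becomes feasible in finite time and converges to an optimal solution. For subanalytic data, the Łojasiewicz exponent at the limit yields finite-time, exponential or polynomial convergence. Only distances are differentiated along the state, and the Łojasiewicz inequality is applied at the minimum point of an explicit quotient. No nonsmooth chain rule, energy identity, length estimate or variational principle is needed. As an application, the exponent is computed for convex quadratic programs over polytopes.

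*Keywords:* Nonsmooth convex optimization, neurodynamic approach, Łojasiewicz exponent, error bound, convergence in finite time.

## 1. Introduction

This paper concerns the convex program

$$\begin{array}{ll}\text{minimize}& f(x)\\ \text{subject to}& x\in\Omega,\end{array}\tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex and $\Omega\subset\mathbb R^n$ is nonempty, compact and convex.

Solving such programs by recurrent neural networks goes back to Tank & Hopfield (1986) and Kennedy & Chua (1988), and nonsmooth models were developed by Forti et al. (2004, 2006). Qin et al. (2016) studied the subgradient flow of $f+\lambda d_\Omega$, where $d_\Omega$ is the distance to $\Omega$ and $\lambda$ exceeds a subgradient bound on a ball containing $\Omega$. Their main result has three parts: finite-time feasibility, convergence to an optimal solution, and convergence rates for subanalytic data (their Theorems 3.2, 3.3 and 4.1).

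Convergence of a convex subgradient flow has a short classical proof (Opial (1967); Bruck (1975)), which we keep. Most of the work lies in the rates, where a lower bound on subgradients must be turned into an upper bound on a distance. Two routes are established; Rebjock & Boumal (2023, Section 1.3) review their history.

The first is Łojasiewicz's length argument, used by Bolte et al. (2007) and Qin et al. (2016). One obtains an energy identity from a nonsmooth chain rule, differentiates a power of the energy, bounds the remaining length of the trajectory, and solves a differential inequality for that length. The second route passes through an error bound, after which one can differentiate the distance to the solution set, as in May (2018). The error bound is itself derived either from the length argument (Bolte et al. (2017, Theorem 5)) or from Ekeland's principle and the calculus of slopes (Ioffe (2000); Drusvyatskiy et al. (2021, Theorem 3.7)).

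Our simplification is to obtain the error bound by minimizing one quotient over a ball. At the minimum point the unknown quantity cancels from the Łojasiewicz inequality, and the bound can be read off (Lemma 4.1). A single lemma on distances then gives finite-time feasibility and all three rates. The proof covers every initial point, and its condition on $\lambda$ is implied by the original one. It also treats the exponent as it is defined, namely as an infimum, without assuming that the infimum is attained.

Section 2 collects the background. Section 3 introduces the network and proves feasibility and convergence. Section 4 proves the rates and applies them to quadratic programs, and Section 5 concludes. The Appendix is needed only for the quadratic application.

## 2. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $B(a,\delta)$ for an open ball.

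### 2.1. Convex functions and distance functions

A convex function $F:\mathbb R^n\to\mathbb R$ is Lipschitz on bounded sets. Its subdifferential

$$\partial F(y)=\{\xi: F(z)\ge F(y)+\langle \xi,z-y\rangle\ \text{ for all } z\in\mathbb R^n\}$$

is nonempty and compact. For a nonempty closed convex set $K$, let $\pi_K(x)$ be the point of $K$ nearest to $x$. The function $d_K(x)=\|x-\pi_K(x)\|$ is convex and $1$-Lipschitz.

**Lemma 2.1.** *Let $F:\mathbb R^n\to\mathbb R$ be convex and let $\psi$ be differentiable at $y$. If $F\ge\psi$ near $y$ and $F(y)=\psi(y)$, then $\nabla\psi(y)\in\partial F(y)$.*

PROOF. For $h\in\mathbb R^n$ and small $s>0$,

$$F(y+h)-F(y)\ge \frac{F(y+sh)-F(y)}{s}\ge\frac{\psi(y+sh)-\psi(y)}{s}.$$

Let $s\downarrow0$. ∎

### 2.2. Subanalytic sets and the Łojasiewicz exponent

**Definition 2.1.** Let $a$ minimize a convex function $F:\mathbb R^n\to\mathbb R$. A number $\theta\in[0,1)$ is *admissible* at $a$ if there are $c,\delta>0$ such that

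$$(F(y)-F(a))^\theta\le c\|\xi\|\tag{2}$$

for all $y\in B(a,\delta)$ with $F(y)>F(a)$ and all $\xi\in\partial F(y)$. The *Łojasiewicz exponent* $\theta_a$ is the infimum of the admissible numbers.

A set is *subanalytic* if it is locally the projection of a bounded semianalytic set, and a function is subanalytic if its graph is. We use two standard properties of the subclass of *globally subanalytic* sets. The second is Puiseux's lemma.

**Lemma 2.2** (van den Dries (1986); van den Dries & Miller (1996)).

*(i) Semialgebraic sets and bounded subanalytic sets are globally subanalytic. So is every set defined from finitely many globally subanalytic sets by Boolean operations and quantifiers over real variables.*

*(ii) If $\varphi:(0,r_0)\to(0,\infty)$ has a globally subanalytic graph, then there are $q\in\mathbb Q$ and $\beta>0$ with $\varphi(r)/r^q\to\beta$ as $r\downarrow 0$.*

## 3. Problem formulation and neural network model

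Let $f^*$ be the optimal value of (1) and $M$ its nonempty compact convex solution set. Put

$$F=f+\lambda d_\Omega,\qquad E=F-f^*,\qquad L=\sup_{z\in\Omega}\ \min_{\xi\in\partial f(z)}\|\xi\|<\infty .$$

**Assumption 1.** $\lambda>L$.

Qin et al. (2016) require $\lambda>M_f$, where $M_f$ bounds all subgradients of $f$ on a ball containing $\Omega$. Since $L\le M_f$, their condition implies Assumption 1.

We begin with a form of Clarke's exact penalty principle (Clarke (1983)).

**Lemma 3.1.** *Under Assumption 1, every $x\in\mathbb R^n$ satisfies*

$$F(x)-F(\pi_\Omega(x))\ge(\lambda-L)\,d_\Omega(x).\tag{3}$$

*Consequently $E\ge0$, and $E$ vanishes exactly on $M$.*

PROOF. Let $z=\pi_\Omega(x)$. A subgradient of $f$ at $z$ of norm at most $L$ gives $f(x)\ge f(z)-L\,d_\Omega(x)$, which is (3). The last assertion follows because $F(z)=f(z)\ge f^*$. ∎

For a constant $\sigma>0$, the neural network is

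$$\sigma\dot x(t)\in-\partial F(x(t))=-\partial f(x(t))-\lambda\,\partial d_\Omega(x(t)).\tag{4}$$

**Definition 3.1.** A *state* of (4) is a locally absolutely continuous map $x:[0,\infty)\to\mathbb R^n$ satisfying (4) for almost every $t$.

Each initial point $x_0\in\mathbb R^n$ determines exactly one state (Brézis (1973); Aubin & Cellina (1984)). The proofs use only the following restatement of (4): for almost every $t$,

$$\sigma\langle\dot x(t),x(t)-z\rangle\le F(z)-F(x(t))\qquad\text{for all } z\in\mathbb R^n.\tag{5}$$

**Lemma 3.2.** *Let $x$ be a state, $K$ a nonempty closed convex set, and $u(t)=d_K(x(t))$. Suppose that, for some $p\ge1$ and $\kappa>0$,*

$$F(x(t))-F(\pi_K(x(t)))\ge\kappa\, u(t)^p\qquad\text{for all } t\ge t_0 .$$

*Then every $t\ge t_0$ with $u(t)>0$ satisfies*

$$\int_{u(t)}^{u(t_0)}s^{1-p}\,ds\ \ge\ \frac{\kappa}{\sigma}(t-t_0).\tag{6}$$

PROOF. The function $u$ is locally absolutely continuous. Take $t>t_0$ at which $u$ is differentiable and (5) holds, and let $z=\pi_K(x(t))$. The function $s\mapsto\|x(s)-z\|^2-u(s)^2$ is nonnegative and vanishes at $t$, so its derivative there is zero. Hence

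$$\sigma u(t)\dot u(t)=\sigma\langle\dot x(t),x(t)-z\rangle\le-\kappa u(t)^p .$$

In particular $u$ is nonincreasing on $[t_0,\infty)$. If $u(t)>0$, divide by $u^p$ and integrate over $[t_0,t]$. ∎

**Theorem 3.1.** *Under Assumption 1, the state from any $x_0\in\mathbb R^n$ lies in $\Omega$ for all $t\ge \sigma d_\Omega(x_0)/(\lambda-L)$.*

PROOF. By (3), Lemma 3.2 applies with $K=\Omega$, $p=1$, $\kappa=\lambda-L$ and $t_0=0$. If $x(t)\notin\Omega$, it gives $(\lambda-L)t/\sigma<d_\Omega(x_0)$. ∎

The next proof is the Opial–Bruck argument in finite dimension. Estimate (7) is a standard consequence of Fejér monotonicity (see Bauschke & Borwein (1996)).

**Theorem 3.2.** *Under Assumption 1, the state from any $x_0\in\mathbb R^n$ converges to some $\tilde x\in M$, and*

$$\|x(t)-\tilde x\|\le 2\,d_M(x(t))\qquad\text{for all } t\ge0.\tag{7}$$

PROOF. For $z\in M$, inequality (5) reads

$$\frac\sigma2\,\frac{d}{dt}\|x(t)-z\|^2\le-E(x(t))\le0 .$$

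Thus $\|x(t)-z\|$ is nonincreasing, the state is bounded, and $\int_0^\infty E(x(t))\,dt<\infty$. Choose $t_j\to\infty$ such that $E(x(t_j))\to0$ and $x(t_j)$ converges, say to $\tilde x$. Then $\tilde x\in M$. So $\|x(t)-\tilde x\|$ is nonincreasing, and therefore tends to $0$.

For $z=\pi_M(x(t))$, the same monotonicity gives $\|\tilde x-z\|\le\|x(t)-z\|$. The triangle inequality yields (7). ∎

## 4. Convex subanalytic programming problems and examples

The equivalence in the next lemma is known (Bolte et al. (2017, Theorem 5)) and does not require subanalyticity. Our simplification is the proof of its "only if" part.

**Lemma 4.1.** *Let Assumption 1 hold, and let $a\in M$, $\theta\in[0,1)$ and $p=1/(1-\theta)$. Then $\theta$ is admissible at $a$ if and only if, for some $\kappa>0$,*

$$E(x)\ge\kappa\, d_M(x)^p\qquad\text{for all } x \text{ near } a.\tag{8}$$

PROOF. Suppose (2) holds. Fix $x\in B(a,\delta/2)\setminus M$ and $0<\rho<d_M(x)$. Since $\rho<\delta/2$, the closure of $B(x,\rho)$ lies in $B(a,\delta)\setminus M$. On $B(x,\rho)$ consider the quotient

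$$\frac{E(y)}{w(y)^p},\qquad w(y)=\rho^2-\|y-x\|^2 .$$

It tends to $+\infty$ at the boundary, so it attains a minimum $\mu>0$ at some point $y$. By Lemma 2.1, $\nabla(\mu w^p)(y)\in\partial F(y)$. Since $\|\nabla w\|\le 2\rho$, inequality (2) at $y$ gives

$$\mu^\theta\, w(y)^{p\theta}\le 2cp\rho\,\mu\, w(y)^{p-1}.$$

As $p\theta=p-1$, the powers of $w(y)$ cancel, leaving $\mu\ge(2cp\rho)^{-p}$. Therefore

$$E(x)\ge\mu\, w(x)^p=\mu\rho^{2p}\ge\Big(\frac{\rho}{2cp}\Big)^p .$$

Letting $\rho\uparrow d_M(x)$ proves (8).

Conversely, suppose (8) holds. For $y\notin M$ near $a$ and $\xi\in\partial F(y)$,

$$E(y)\le\langle\xi,y-\pi_M(y)\rangle\le\|\xi\|\,(E(y)/\kappa)^{1/p},$$

which is (2). ∎

**Theorem 4.1.** *Let Assumption 1 hold, and let $f$ and $\Omega$ be subanalytic. The state from any $x_0\in\mathbb R^n$ converges to an optimal solution $\tilde x$ of (1), and the Łojasiewicz exponent $\theta=\theta_{\tilde x}$ of $F$ lies in $[0,1)$. There are $k,k'>0$ such that, for all sufficiently large $t$:*

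*i) if $\theta\in[0,1/2)$, then $x(t)=\tilde x$;*

*ii) if $\theta=1/2$, then $\|x(t)-\tilde x\|\le ke^{-k't}$;*

*iii) if $\theta\in(1/2,1)$, then $\|x(t)-\tilde x\|\le k(t+1)^{(1-\theta)/(1-2\theta)}$.*

PROOF. Convergence is Theorem 3.2. We may assume $x_0\ne\tilde x$, since otherwise the state is constant.

By Lemma 2.2(i), the set $M$, the function $d_M$ and the restriction of $E$ to any closed ball are globally subanalytic. Hence so are both functions of $r$ below. Lemma 2.2(ii), applied to the positive function $r\mapsto\min\{E(x):d_M(x)=r\}$ on $(0,1)$, gives (8) with some exponent at least $1$. Thus admissible numbers exist and $\theta<1$.

Put $p=1/(1-\theta)$ and $u(t)=\|x(t)-\tilde x\|$. We claim that, for some $\kappa>0$ and $t_0\ge0$,

$$E(x(t))\ge\kappa\,u(t)^p\qquad\text{for all } t\ge t_0.\tag{9}$$

If $\theta$ is itself admissible, this is just (7) combined with (8). To cover the infimum in general, set

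$$\varphi(r)=\min\{E(x):\ \|x-\tilde x\|=r,\ \ d_M(x)\ge r/2\},\qquad 0<r<u(0).$$

The set in this minimum is compact and disjoint from $M$, and by (7) it contains the state whenever $u(t)=r$. So $\varphi$ is well defined and positive, and $\varphi(r)/r^q\to\beta>0$ for some $q$. For every admissible $\theta'$, Lemma 4.1 bounds $\varphi(r)$ below by a positive multiple of $r^{1/(1-\theta')}$ for small $r$. Hence $q\le1/(1-\theta')$. Taking the infimum gives $q\le p$, so $\varphi(r)\ge\frac\beta2r^p$ for small $r$. This proves (9).

By (9), Lemma 3.2 applies with $K=\{\tilde x\}$, so (6) holds whenever $t\ge t_0$ and $u(t)>0$.

If $\theta<1/2$, then $p<2$ and the integral in (6) is bounded. Hence $u(t)=0$ for large $t$.

If $\theta=1/2$, then (6) says $u(t)\le u(t_0)e^{-\kappa(t-t_0)/\sigma}$.

If $\theta>1/2$, then (6) gives $u(t)^{2-p}\ge(p-2)\kappa(t-t_0)/\sigma$. Since $1/(2-p)=(1-\theta)/(1-2\theta)<0$, this is iii). ∎

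**Remark 1.** Touching a function by a multiple of a cutoff is a familiar device from maximum principles, and replacing Ekeland's principle by compactness in $\mathbb R^n$ is also an old idea (Hiriart-Urruty (1983)). We have not seen the quotient $E/w^p$ used for Lemma 4.1 before. It yields $d_M\le 2cp\,E^{1/p}$, which loses a factor $2$ against Bolte et al. (2017). This loss does not affect Theorem 4.1.

**Remark 2.** The bound in ii) is printed as $ke^{k't}$ in Qin et al. (2016), but their proof shows that decay is meant. That proof works with an admissible number, whereas the statement concerns the infimum. The function $\varphi$ serves only to close this gap. Applying Puiseux's lemma to such a minimum is a classical technique, and related attainment theorems are due to Bochnak & Risler (1975) and Spodzieja (2005). The following example shows that convexity alone does not close the gap.

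**Example 1.** Let $\Omega=[-1,1]$, $\sigma=1$ and $\lambda>1$. Let $f$ be the even convex function with $f(0)=0$, $f'(x)=x/\log(e/x)$ on $(0,1]$, and $f'=1$ on $[1,\infty)$. Near $0$, $f(x)$ is comparable to $x^2/\log(e/|x|)$, so $f$ is not subanalytic. By Lemma 4.1, the admissible numbers at $0$ form the interval $(1/2,1)$, so $\theta_0=1/2$. Yet the state from $x_0=1$ is $x(t)=\exp(1-\sqrt{1+2t})$, which does not decay exponentially.

### 4.1. Quadratic programs with linear inequality constraints

Let $Q$ be symmetric and positive semidefinite, and let

$$f(x)=x^TQx+b^Tx,\qquad \Omega=\{x: A_j^Tx\ge v_j,\ j=1,\dots,m\},\tag{10}$$

where $\Omega$ is nonempty and bounded. Lemma 4.1 reduces the computation of the exponent to the growth of $f$ on $\Omega$. This growth is classically studied through the bound of Hoffman (1952); see Burke & Ferris (1993), Li (1995) and Bolte et al. (2017).

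**Theorem 4.2.** *For the data (10), let Assumption 1 hold and let $\tilde x\in M$. Put $g=2Q\tilde x+b$ and $G=\{x\in\Omega:g^T(x-\tilde x)=0\}$. If $Q(x-\tilde x)=0$ for all $x\in G$, then $\theta_{\tilde x}=0$. Otherwise $\theta_{\tilde x}=1/2$.*

The proof is in the Appendix. By Theorem 4.1, every state for (10) converges exponentially or in finite time.

**Remark 3.** If $\tilde x\in\operatorname{int}\Omega$ and $Q\neq0$, then $g=0$ and $G=\Omega$, so $\theta_{\tilde x}=1/2$. If $-g/\lambda\in\operatorname{int}\partial d_\Omega(\tilde x)$, then $\langle\eta,x-\tilde x\rangle\le0$ for all $x\in\Omega$ and all $\eta$ near $-g/\lambda$. This forces $G=\{\tilde x\}$, so $\theta_{\tilde x}=0$. These are the first two cases of Theorem 4.2 in Qin et al. (2016). Their third case asserts $\theta_{\tilde x}=1/2$ when $\tilde x\in\operatorname{bd}\Omega$ and $-g/\lambda\in\operatorname{bd}\partial d_\Omega(\tilde x)$. In general it holds only as an upper bound, as the next example shows.

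**Example 2.** Take $f(x)=x_1^2+x_1$, $\Omega=[0,1]^2$, $\lambda>3$ and $\tilde x=0$. The point $-g/\lambda=(-1/\lambda,0)$ lies on the boundary of the quarter disc $\partial d_\Omega(0)=\{\eta:\eta\le0,\ \|\eta\|\le1\}$. However, $Q$ vanishes on $G=\{0\}\times[0,1]$, so $\theta_{\tilde x}=0$.

### 4.2. Quadratic programs with sphere constraints

**Corollary 4.1.** *Let $f$ be as in (10) with $Q\ne0$, let $\Omega$ be a closed ball, and let Assumption 1 hold. Then $\theta_{\tilde x}=1/2$ at every optimal solution $\tilde x\in\operatorname{int}\Omega$.*

PROOF. The exponent depends only on $F$ near $\tilde x$, where $F=f$. Replace $\Omega$ by a small cube inside it centered at $\tilde x$, and apply Remark 3. ∎

## 5. Conclusions

Under Assumption 1, the behavior of network (4) follows from the subgradient inequality (5). Testing it with the projection onto $\Omega$ gives finite-time feasibility, and testing it with optimal solutions gives convergence. For subanalytic data, testing it with the limit point gives the three rates. The growth estimate needed in this last step comes from minimizing one quotient over a ball.

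## 6. Appendix: the proof of Theorem 4.2

We first recall Hoffman's bound with its usual proof. For a nonempty polyhedron $P=\{x:a_i^Tx\le\alpha_i,\ i=1,\dots,N\}$, there is $H>0$ such that

$$d_P(x)\le H\max_i\,(a_i^Tx-\alpha_i)_+\qquad\text{for all } x.\tag{11}$$

Indeed, let $x\notin P$ and $z=\pi_P(x)$. By the theorems of Farkas and Carathéodory, $x-z=\sum_{i\in I}\nu_ia_i$ with $\nu_i\ge0$, where the constraints in $I$ are active at $z$ and their normals are linearly independent. There are finitely many such sets $I$, so $\sum\nu_i\le H\|x-z\|$ with $H$ independent of $x$. Now (11) follows from $\|x-z\|^2=\sum_{i\in I}\nu_i(a_i^Tx-\alpha_i)$.

For $x\in\Omega$, write $h=x-\tilde x$. Then $E(x)=g^Th+h^TQh$. Both terms are nonnegative, the first by optimality of $\tilde x$. Hence

$$M=\{x\in\Omega: g^Th\le0,\ Qh=0\}.$$

By (11) and $\|Qh\|^2\le\|Q\|\,h^TQh$,

$$d_M(x)\le H(g^Th+\|Qh\|)\le H\big(E(x)+\sqrt{\|Q\|E(x)}\big)\qquad(x\in\Omega).$$

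Since $E$ is bounded on $\Omega$, it follows that $E\ge\kappa d_M^2$ on $\Omega$ for some $\kappa>0$. If $Qh=0$ throughout $G$, the constraint $Qh=0$ in the description of $M$ is redundant. In that case (11) gives $E\ge\kappa d_M$ on $\Omega$, with a possibly different $\kappa$.

Either estimate extends to a neighborhood of $\Omega$. Let $p\in\{1,2\}$ be its exponent, let $d_\Omega(x)\le1$, and put $z=\pi_\Omega(x)$. By (3) and $d_M(x)\le d_M(z)+d_\Omega(x)$,

$$E(x)\ge\kappa\, d_M(z)^p+(\lambda-L)\,d_\Omega(x)^p\ge 2^{1-p}\min\{\kappa,\lambda-L\}\,d_M(x)^p .$$

By Lemma 4.1, $\theta_{\tilde x}\le1/2$ always, and $\theta_{\tilde x}=0$ if $Qh=0$ throughout $G$.

Otherwise, choose $\tilde x+h\in G$ with $Qh\ne0$. Since $Q(z-\tilde x)=0$ for all $z\in M$, we have for $0<s\le1$

$$E(\tilde x+sh)=s^2h^TQh,\qquad d_M(\tilde x+sh)\ge s\|Qh\|/\|Q\| .$$

Thus (8) fails for every $p<2$, and Lemma 4.1 gives $\theta_{\tilde x}=1/2$. ∎
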